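\documentclass{siamltex}
\usepackage{fullpage,enumerate,amsmath,amssymb,algorithm,algorithmic}
\def\grad{\nabla}
\def\cO{\mathcal{O}}
\def\tO{\widetilde{\mathcal{O}}}
\def\norm#1{\|#1\|}
\def\fprod#1{\langle#1\rangle}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\Rank}{\mathop{\bf rank}}
\newcommand{\Tr}{\mathop{\rm tr}}
\newtheorem{remark}{Remark}[section]

\title{An Accelerated Method for Stable Principal Component Pursuit\\ with Nearly Dimension-Free Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Stable principal component pursuit~(SPCP) splits an $m\times n$ matrix, $m\leq n$, into a low-rank part $X^*$, a sparse part and a residual of norm at most $\delta$. Aybat, Goldfarb and Iyengar computed an $\epsilon$-optimal, feasible solution in $\cO(\sqrt m\,\norm{X^*}_F/\epsilon)$ iterations, each costing one singular value decomposition~(SVD). We give a randomized algorithm that, up to logarithmic factors, has the same cost per iteration and needs only $1+\norm{X^*}_*/\sqrt{\epsilon(\epsilon+\sqrt m\,\delta)}$ iterations. No assumption is made on the data. Thus the rate is $\epsilon^{-1/2}$ for every $\delta>0$ and, at the same time, a factor of at least $\sqrt{m/\Rank(X^*)}$ is saved for every $\delta\geq0$. The same factor is saved over accelerated proximal gradient methods combined with a multiplier search. The algorithm is a method of multipliers with increasing penalties. Its subproblems have condition number of order $m$, yet each is solved to high accuracy for the price of polylogarithmically many SVDs.
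\end{abstract}

\section{Introduction}
Cand\`es, Li, Ma and Wright~\cite{CLMW} proved that, under an incoherence condition, a low-rank matrix and a randomly supported sparse matrix can be recovered from their sum by convex optimization. Zhou et al.~\cite{Zhou} extended this to data $D\in\reals^{m\times n}$ that also contain dense noise of size at most $\delta$. Their estimator is the solution of the \emph{stable principal component pursuit} problem
\begin{align}
(P):\quad F^*:=\min_{X,S\in\reals^{m\times n}}\{F(X,S):=\norm{X}_*+\xi\norm{S}_1:\ \norm{X+S-D}_F\leq\delta\}.
\end{align}
Here $\norm{.}_*$, $\norm{.}_F$ and $\norm{.}_2$ are the nuclear, Frobenius and spectral norms, while $\norm{.}_1$ and $\norm{.}_\infty$ are taken entrywise. We assume $m\leq n$, and $(X^*,S^*)$ is any optimal solution. A feasible pair is \emph{$\epsilon$-optimal} if $F(X,S)\leq F^*+\epsilon$. We count exact real operations, including Gaussian draws, and charge $\cO(m^2n)$ for an SVD of an $m\times n$ matrix.

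The main complexity result of Aybat, Goldfarb and Iyengar~\cite{AGI} is that $\cO(1/\epsilon)$ iterations, each as expensive as an SVD, suffice for $(P)$. Their smoothing of the nuclear norm has error at most $\mu m/2$, and their Algorithm~2, started at $X_0=0$, has a further error $\cO(\norm{X^*}_F^2/(\mu k^2))$ after $k$ steps. The choice $\mu=\epsilon/m$ makes the constant explicit.

\begin{theorem}~\cite{AGI}
\label{thm:old}
An $\epsilon$-optimal, feasible solution of $(P)$ can be computed in $\cO(1+\sqrt m\,\norm{X^*}_F/\epsilon)$ iterations of $\cO(m^2n+mn\log(mn))$ operations each.
\end{theorem}

The same paper proves convergence, without a rate, of an alternating direction method with increasing penalties. Both lines were continued in~\cite{AGM,AI}, and the survey~\cite{MA} reports the rate $\cO(1/k)$ for both. If $\delta>0$, one may instead search for the multiplier $\theta\leq\sqrt m/\delta$ of the squared constraint and minimize each Lagrangian by FISTA~\cite{BT}. See~\cite{ABCO} for a level-set method of this type for SPCP, and \cite{Xu,ZL} for general smooth constraints. A FISTA run takes about $\norm{X^*}_F\sqrt{\theta/\epsilon}$ SVDs. Together with Theorem~\ref{thm:old}, this sets the benchmark for general data at
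\begin{align}
\label{eq:benchmark}
1+\frac{\sqrt m\,\norm{X^*}_F}{\sqrt{\epsilon(\epsilon+\sqrt m\,\delta)}}\quad\mbox{SVDs, up to logarithmic factors.}
\end{align}
Methods with cheaper iterations are known, but they give something up. Conditional gradient methods~\cite{Jaggi,MZWG,GSK} are not accelerated. Methods that sketch the matrix exponential~\cite{AK,BBN,CDST} use on the order of $\epsilon^{-2}$ or more matrix--vector products. The low-rank mirror-prox methods of~\cite{GK} need strict complementarity and a warm start.

In this paper we replace $\sqrt m\,\norm{X^*}_F$ in \eqref{eq:benchmark} by $\norm{X^*}_*$.

\begin{theorem}
\label{thm:main}
Let $D\in\reals^{m\times n}$, $\xi>0$, $\delta\geq0$, $\epsilon>0$, $p\in(0,1)$ and $R>0$. \textbf{Algorithm~\ref{alg:spcp}} returns a feasible solution of $(P)$ after
\begin{align}
\label{eq:main}
\tO\left(1+\frac{R}{\sqrt{\epsilon(\epsilon+\sqrt m\,\delta)}}\right)
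\end{align}
iterations of $\tO(m^2n)$ operations each. If $R\geq\norm{X^*}_*$, this solution is $\epsilon$-optimal with probability at least $1-p$. The symbol $\tO$ hides absolute constants and fixed powers of $\log\big(\frac{2n}{p}(1+\frac{R+\xi\norm{D}_1+\delta}{\epsilon})\big)$.
\end{theorem}

\begin{remark}
The norm $\norm{X^*}_*$ need not be known. Run the algorithm for $R=\epsilon,2\epsilon,4\epsilon,\ldots$ and keep the best output. The guarantee holds from the first $R\geq\norm{X^*}_*$ on, and the work done by then obeys \eqref{eq:main} with $R=\norm{X^*}_*$.
\end{remark}

Since $\norm{X^*}_*\leq\sqrt{\Rank(X^*)}\,\norm{X^*}_F$, the main term of \eqref{eq:main} is smaller than that of \eqref{eq:benchmark} by a factor of at least $\sqrt{m/\Rank(X^*)}$. Over Theorem~\ref{thm:old} it gains a further factor $\sqrt{1+\sqrt m\,\delta/\epsilon}$. Since $\norm{X^*}_*\leq F^*$, relative accuracy $\eta$ costs the equivalent of
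\[
\tO\left(1+\min\left\{\frac1\eta,\ \sqrt{\frac{F^*}{\sqrt m\,\delta\,\eta}}\right\}\right)\ \mbox{SVDs.}
\]
The exponent $1/2$ alone is within reach of the methods behind \eqref{eq:benchmark}. To our knowledge, what is new is that it can be had without the factor $\sqrt m$. The result concerns worst-case operation counts. Its constants and logarithmic factors are large, and we make no claim about practical speed.

Several ingredients are borrowed. The barrier of Section~\ref{sec:barrier} is dual to the regularizer used in~\cite{ALO,AL}, and Gaussian sketches of such gradients appear in~\cite{AK,BBN,AL,CDST}. The iteration of Section~\ref{sec:inner} is an accelerated variance-reduced step in the manner of~\cite{Katyusha,LLZ}. Variance reduction inside a proximal outer loop was used for matrix games in~\cite{CJST}, and lazy low-rank updates of an inverse are familiar from interior point methods~\cite{JKLPS}. The outer loop of Section~\ref{sec:outer} is a contracting proximal method~\cite{DN}, analyzed with a potential of excessive gap type~\cite{Nesterov}. Our contribution is to show that, on the relevant level sets, the variance of the sketch is bounded by the Bregman distance with only logarithmic loss, that the iterates stay in these level sets, and that a sketch has nearly linear amortized cost however large the penalty is. Section~\ref{sec:spcp} completes the proof of Theorem~\ref{thm:main}.

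\section{A Barrier Function with Rank-One Gradient Estimates}
\label{sec:barrier}
In this section we introduce the function that replaces the quadratic term of the augmented Lagrangian. Let $q$ be the smallest odd integer with $q\geq25+\log_2(m+n)$, and let $r:=(q+1)/2$. For $c>0$ and $U\in\reals^{m\times n}$ define
\begin{align}
M_c(U):=\begin{bmatrix}cI_m&-U\\-U^T&cI_n\end{bmatrix},\qquad
\psi_c(U):=\begin{cases}\frac1q\Tr M_c(U)^{-q}&\mbox{if }\norm{U}_2<c,\\ \infty&\mbox{otherwise.}\end{cases}
\end{align}
The eigenvalues of $M:=M_c(U)$ are $c\pm\sigma_i(U)$ and, $n-m$ times, $c$. The function $\psi$ is jointly convex in $(c,U)$, being a convex trace function of a linear map. Write $[.]_{12}$ for the upper right $m\times n$ block. Then $\grad\psi_c(U)=2[M^{-2r}]_{12}$. This matrix has the singular vectors of $U$ and the singular values $(c-\sigma_i)^{-2r}-(c+\sigma_i)^{-2r}$. Hence one SVD gives both $\psi_c(U)$ and $\grad\psi_c(U)$, and
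\begin{align}
\label{eq:trace}
\norm{\grad\psi_c(U)}_*\leq\Tr M^{-2r}=-\frac{\partial}{\partial c}\psi_c(U).
\end{align}
For a standard Gaussian vector $w\in\reals^{m+n}$, the rank-one matrix
\[
\gamma(U,w):=2\left[(M^{-r}w)(M^{-r}w)^T\right]_{12}
\]
has mean $\grad\psi_c(U)$. Let $B(V,U):=\psi_c(V)-\psi_c(U)-\fprod{\grad\psi_c(U),V-U}$. None of the bounds in the next lemma depends on $c$.

\begin{lemma}
\label{lem:barrier}
Suppose that $1\leq\lambda\leq2^q/q$ and $\psi_c(U)\leq\lambda$.
\begin{enumerate}[(i)]
\item $M_c(U)\succeq\frac12I$ and $\norm{\grad\psi_c(U)}_*\leq\Tr M_c(U)^{-2r}\leq2q\lambda$.
\item If $M_{c'}(V)\succeq M_c(U)-\frac1{4q}I$, then $\psi_{c'}(V)\leq2\lambda$.
\item If also $\psi_c(V)\leq\lambda$, then with $L_\lambda:=100q^2\lambda$,
\[
B(V,U)\leq\frac{L_\lambda}{2}\norm{V-U}_F^2\quad\mbox{and}\quad\E\norm{\gamma(V,w)-\gamma(U,w)}_F^2\leq L_\lambda B(V,U).
\]
\end{enumerate}
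\end{lemma}
\begin{proof}
Every eigenvalue $s$ of $M=M_c(U)$ satisfies $s^{-q}\leq q\lambda\leq2^q$. Thus $s\geq\frac12$ and $\Tr M^{-q-1}\leq2\Tr M^{-q}$, which with \eqref{eq:trace} gives (i). In (ii) we have $M_{c'}(V)\succeq(1-\frac1{2q})M$ by (i). The claim follows from monotonicity of the ordered eigenvalues and $(1-\frac1{2q})^q\geq\frac12$.

For (iii), let $(s_i,u_i)$ and $(t_j,v_j)$ be orthonormal eigensystems of $M$ and $M':=M_c(V)$. The weights $\pi_{ij}:=(u_i^Tv_j)^2$ are doubly stochastic, and expanding the traces gives
\begin{gather*}
B(V,U)=\sum_{i,j}\pi_{ij}\,b(t_j,s_i),\qquad b(t,s):=\int_s^t(s^{-2r}-x^{-2r})\,dx,\\
2\norm{V-U}_F^2=\sum_{i,j}\pi_{ij}(t_j-s_i)^2,\qquad \norm{M^{-r}-M'^{-r}}_F^2=\sum_{i,j}\pi_{ij}(s_i^{-r}-t_j^{-r})^2.
\end{gather*}
Let $s=s_i$ and $t=t_j$. For $x$ between $s$ and $t$ we have $x\geq\frac12$ and $(q+1)x^{-q-2}\leq4q(q+1)\lambda$. Hence $b(t,s)\leq2q(q+1)\lambda(t-s)^2$, which proves the first inequality. For such $x$ we also have $|s^{-r}-x^{-r}|\,x^{-r-1}\leq2|s^{-2r}-x^{-2r}|$. Therefore
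\[
(s^{-r}-t^{-r})^2=\int_s^t2r(s^{-r}-x^{-r})x^{-r-1}dx\leq4r\,b(t,s),
\]
and so $\norm{M^{-r}-M'^{-r}}_F^2\leq4rB(V,U)$. For any vectors $u,v\in\reals^{m+n}$,
\begin{align}
\label{eq:rankone}
\norm{2[uu^T-vv^T]_{12}}_F^2\leq2\norm{uu^T-vv^T}_F^2\leq2\norm{u+v}_2^2\norm{u-v}_2^2.
\end{align}
Take $u=M^{-r}w$ and $v=M'^{-r}w$. The Cauchy--Schwarz inequality, the Gaussian moment bound $\E\norm{Aw}_2^4\leq3\norm{A}_F^4$ and (i) give
\[
\E\norm{\gamma(V,w)-\gamma(U,w)}_F^2\leq6\norm{M^{-r}+M'^{-r}}_F^2\norm{M^{-r}-M'^{-r}}_F^2\leq6\cdot8q\lambda\cdot4rB(V,U).
\]
The constant equals $96q(q+1)\lambda$, which is at most $L_\lambda$ because $q\geq25$.
\end{proof}

\section{Proximal Gradient Algorithm with Sketched Gradients}
\label{sec:inner}
In this section we solve the subproblem that arises in every iteration of our method. It has the form
\begin{align}
(P_{sub}):\quad\min_U\ \phi(U):=\psi_c(U)+g(U),\qquad g(U)=\frac\kappa2\norm{U-\tilde U}_F^2+\mathbf1_{\mathcal C}(U)+\mbox{const},
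\end{align}
where $\kappa\geq1/m$ and $\mathbf1_{\mathcal C}$ is the indicator function of a product $\mathcal C$ of closed intervals. Fix the parameters
\begin{align}
\Lambda:=21q,\quad L:=6400q^2\Lambda,\quad\alpha:=\frac1{\sqrt{8Lm}},\quad\varrho:=\sqrt{2m\Lambda},\quad T:=\lceil2/\alpha\rceil.
\end{align}
Then $64\Lambda\leq2^q/q$, $L=L_{64\Lambda}$, $\alpha\varrho=\frac1{160q}$ and $m\leq T^2=\cO(q^3m)$. We call a starting point $U^0$ \emph{admissible} if
\begin{align}
\label{eq:admissible}
\phi(U^0)\leq\Lambda+\inf\{g(U):\ \norm{U}_2<c\}<\infty.
\end{align}
The method is \textbf{Algorithm~\ref{alg:inner}}. We call one execution of its outer loop a \emph{pass}.

\begin{algorithm}[h!]
\caption{SKETCHED PROXIMAL GRADIENT($c,g,U^0,\nu$)}\label{alg:inner}
{\small
\begin{algorithmic}[1]
\STATE \textbf{input:} $U^0$ with $\phi(U^0)<\infty$, $\nu\in(0,1)$
\STATE $\bar x\gets U^0$
\FOR{$\lceil\log_{3/2}(\Lambda/\nu)\rceil$ passes}
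\STATE Compute $\grad\psi_c(\bar x)$; $x_0\gets\bar x$, $z_0\gets\bar x$
\FOR{$t=0,\ldots,T-1$}
\STATE $y_t\gets(1-2\alpha)x_t+\alpha z_t+\alpha\bar x$
\STATE Draw new independent standard Gaussian vectors $w_1,\ldots,w_T$
\STATE $\tilde H_t\gets$ the approximation in Lemma~\ref{lem:cost} to $H_t:=\grad\psi_c(\bar x)+\frac1T\sum_{i=1}^T\left(\gamma(y_t,w_i)-\gamma(\bar x,w_i)\right)$
\STATE $z_{t+1}\gets\argmin_z\{\fprod{\tilde H_t,z}+g(z)+\frac1{8\alpha m}\norm{z-z_t}_F^2:\ \norm{z-U^0}_F\leq\varrho\}$\label{step:prox}
\STATE $x_{t+1}\gets(1-2\alpha)x_t+\alpha z_{t+1}+\alpha\bar x$
\ENDFOR
\STATE \textbf{if} $\phi(x_T)<\phi(\bar x)$ \textbf{then} $\bar x\gets x_T$
\ENDFOR
\RETURN $\bar x$
\end{algorithmic}}
\end{algorithm}

Whatever the matrices $\tilde H_t$ are, all iterates lie in $\mathcal C$ and within distance $\varrho$ of $U^0$. Since $x_{t+1}-y_t=\alpha(z_{t+1}-z_t)$, it follows that
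\begin{align}
\label{eq:slow}
\max\{\norm{y_t-x_t}_F,\ \norm{x_{t+1}-x_t}_F\}\leq4\alpha\varrho\leq\frac1{4q},\qquad\norm{y_{t+1}-y_t}_F\leq6\alpha\varrho\leq\frac1{26q}.
\end{align}
The sketches require linear systems in $M_c(y_t)$, whose condition number may be of order $c$. The slow motion \eqref{eq:slow} lets us maintain a preconditioner cheaply. Let $\E_t$ denote expectation conditional on everything before the draws of step $t$.

\begin{lemma}
\label{lem:cost}
A pass can be implemented with $\cO(m^2n\,q^4(q+\log\frac1\nu))$ operations in such a way that $\tilde H_t$ is always defined, and $\E_t\norm{\tilde H_t-H_t}_F\leq\nu/(2\varrho)$ whenever $M_c(y_s)\succeq\frac12I$ for all $s\leq t$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:cost}.
\end{proof}

We measure the accuracy of a point $U$ by
\begin{align}
\label{eq:gap}
{\rm gap}(U):=\max_V\{\fprod{\grad\psi_c(U),U-V}+g(U)-g(V)\}\geq0.
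\end{align}

\begin{theorem}
\label{thm:inner}
The output $U$ of \textbf{Algorithm~\ref{alg:inner}} satisfies $\phi(U)\leq\phi(U^0)$. If $U^0$ is admissible, then $\E\,{\rm gap}(U)\leq3(Lm)^2\nu$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:inner}.
\end{proof}

\section{Multiplier Algorithm with Increasing Penalty}
\label{sec:outer}
In this section we fix $\theta>0$ and minimize the Lagrangian of $(P)$. After $S$ is eliminated, the objective is $\Phi(X):=\norm{X}_*+h(X)$, where
\begin{gather}
h(X):=\min_S\left\{\xi\norm{S}_1+\frac\theta2\norm{X+S-D}_F^2\right\}=\max_Y\{-\fprod{X,Y}-G(Y)\},\label{eq:h}\\
G(Y):=\frac1{2\theta}\norm{Y}_F^2-\fprod{D,Y}+\mathbf1_{\{\norm{.}_\infty\leq\xi\}}(Y).\nonumber
\end{gather}
The minimizer $S(X)$ in \eqref{eq:h} is the entrywise shrinkage of $D-X$ by $\xi/\theta$. The penalties are given in advance by
\begin{align}
\label{eq:penalty}
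\rho_0:=\frac1{1+\xi\norm{D}_1},\qquad a_k:=\min\left\{\frac{\rho_k}{8q},\ \sqrt{\frac{m\rho_k}\theta}\right\},\qquad\rho_{k+1}:=\rho_k+a_k.
\end{align}

\begin{algorithm}[h!]
\caption{BARRIER MULTIPLIER METHOD($D,\theta,\epsilon,p$)}\label{alg:outer}
{\small
\begin{algorithmic}[1]
\STATE $X_0\gets0$, $Y_0\gets0$, $K\gets\min\{k\geq1:\ \rho_k\geq5/\epsilon\}$, $\nu\gets p/(3L^2m^2K^2)$
\FOR{$k=0,\ldots,K-1$}
\STATE $c\gets\rho_{k+1}+2$; \textbf{if} $\norm{\rho_{k+1}Y_k}_2\geq c$ \textbf{then} leave the loop\label{step:exit}
\STATE $g_k(U):=\rho_{k+1}G(Z)+\rho_k\fprod{X_k,Z}$, where $Z:=(U-\rho_kY_k)/a_k$
\STATE $U_{k+1}\gets$ SKETCHED PROXIMAL GRADIENT($c,g_k,\rho_{k+1}Y_k,\nu$)
\STATE $Y_{k+1}\gets U_{k+1}/\rho_{k+1}$, \ $X_{k+1}\gets\left(\rho_kX_k+a_k\grad\psi_c(U_{k+1})\right)/\rho_{k+1}$
\ENDFOR
\RETURN $(X,S(X))$, where $X$ is a computed iterate $X_k$ with the least value of $\Phi$
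\end{algorithmic}}
\end{algorithm}

The function $g_k$ has the form required in $(P_{sub})$, with $\kappa=\rho_{k+1}/(\theta a_k^2)\geq1/m$. Moreover, $Y_{k+1}$ is a convex combination of $Y_k$ and a point in the domain of $G$, so $\norm{Y_k}_\infty\leq\xi$ for all $k$. Hence \textbf{Algorithm~\ref{alg:outer}} is well defined. Its iterations are the ones counted in Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:outer}
\textbf{Algorithm~\ref{alg:outer}} performs at most
\[
K=\cO\left(q\log\Big(2+\frac{1+\xi\norm{D}_1}\epsilon\Big)+\sqrt{\frac\theta{m\epsilon}}\right)
\]
iterations of $\cO(m^2n\,q^4(q+\log\frac Kp)^2)$ operations each. For every fixed $X^\circ$ with $\norm{X^\circ}_*\leq1$, its output satisfies $\Phi(X)\leq\Phi(X^\circ)+\epsilon$ with probability at least $1-p$.
\end{theorem}

\begin{remark}
\label{rem:scale}
If $\norm{X^\circ}_*\leq R$, run the algorithm on $(D/R,\theta R,\epsilon/R,p)$ and multiply the output by $R$. The guarantee is the same, and the last term of $K$ becomes $R\sqrt{\theta/(m\epsilon)}$. Note that $X^\circ$ need not minimize $\Phi$. This matters in Section~\ref{sec:spcp}, because for a wrong multiplier the minimizer need not have nuclear norm at most $R$.
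\end{remark}

\begin{proof}
Each step of \eqref{eq:penalty} either multiplies $\rho_k$ by $1+\frac1{8q}$, or increases $\sqrt{\rho_k}$ by at least $a_k/(3\sqrt{\rho_k})=\frac13\sqrt{m/\theta}$. This gives the bound on $K$, and Lemma~\ref{lem:cost} gives the cost of an iteration. Let $\Phi^\circ:=\Phi(X^\circ)$, let $\zeta_k$ be the value of ${\rm gap}(U_{k+1})$ in the $k$-th subproblem, and define
\[
\Psi_k:=\psi_{\rho_k+2}(\rho_kY_k)\geq0,\qquad\Gamma_k:=\rho_k\left(\Phi(X_k)+G(Y_k)\right)+\Psi_k.
\]
Since $\Phi(0)\leq\xi\norm{D}_1$ and $\Psi_0\leq(m+n)2^{-q}\leq1$, we have $\Gamma_0\leq2$.

\subsection*{Step 1: $\Gamma_{k+1}\leq\Gamma_k+\zeta_k$}
Write $a:=a_k$, $\hat X:=\grad\psi_c(U_{k+1})$ and $Z:=(U_{k+1}-\rho_kY_k)/a$. Substituting $V=\rho_kY_k+aZ'$ in \eqref{eq:gap} and using \eqref{eq:h}, we obtain
\[
\zeta_k=\rho_{k+1}\left(G(Z)+\fprod{X_{k+1},Z}+h(X_{k+1})\right).
\]
This identity and $-\fprod{X_k,Z}-G(Z)\leq h(X_k)$ give the first of the inequalities
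\begin{align*}
\rho_{k+1}h(X_{k+1})&\leq\rho_kh(X_k)-aG(Z)-a\fprod{\hat X,Z}+\zeta_k,\\
\rho_{k+1}\norm{X_{k+1}}_*&\leq\rho_k\norm{X_k}_*+a\norm{\hat X}_*,\\
\rho_{k+1}G(Y_{k+1})&\leq\rho_kG(Y_k)+aG(Z),\\
\Psi_{k+1}&\leq\Psi_k-a\norm{\hat X}_*+a\fprod{\hat X,Z}.
\end{align*}
The second and third hold by convexity. The fourth follows from joint convexity of $\psi$ and \eqref{eq:trace}, because $\Psi_k=\psi_{c-a}(U_{k+1}-aZ)$. The sum of the four is the claim.

\subsection*{Step 2: Bounds at regular indices}
By \eqref{eq:h}, $\Phi^\circ+G(Y)\geq\norm{X^\circ}_*-\fprod{X^\circ,Y}$ for all $Y$. Hence, for $\rho>0$,
\begin{align}
\label{eq:weak}
\rho\left(\Phi^\circ+G(Y)\right)\geq-2\quad\mbox{whenever }\norm{\rho Y}_2\leq\rho+2.
\end{align}
Call $k\leq K$ \emph{regular} if $X_k$ is computed, $\zeta_i\leq1/K$ for all $i<k$, and $\Phi(X_i)>\Phi^\circ$ for all $i\leq k$. Let $k$ be regular. By Step~1, $\Gamma_i\leq3$ for $i\leq k$, and \eqref{eq:weak} yields
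\begin{align}
\label{eq:five}
\rho_i\left(\Phi(X_i)-\Phi^\circ\right)+\Psi_i\leq5\quad\mbox{for all }i\leq k.
\end{align}
In particular $\Psi_i\leq5$. The matrix $X_k$ is a convex combination of $0$ and the gradients $\grad\psi_{\rho_i+2}(\rho_iY_i)$, $1\leq i\leq k$. Thus Lemma~\ref{lem:barrier}(i) and $\Gamma_k\leq3$ give
\begin{align}
\label{eq:regular}
\norm{X_k}_*\leq10q,\qquad\rho_k\left(\Phi^\circ+G(Y_k)\right)\leq\rho_k\left(\Phi(X_k)+G(Y_k)\right)\leq3.
\end{align}

\subsection*{Step 3: If $k<K$ is regular, then $U^0=\rho_{k+1}Y_k$ is admissible}
Admissibility is not affected by adding a constant to $g_k$. We may therefore work with
\[
\tilde g(U):=a\left(\Phi^\circ+G(Z)\right)+\rho_k\left(G(Z)+\fprod{X_k,Z}+h(X_k)\right),\qquad Z=(U-\rho_kY_k)/a.
\]
The second term is nonnegative by \eqref{eq:h}. If $\norm{U}_2<c$, then convexity of $G$, \eqref{eq:weak} and \eqref{eq:regular} give
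\[
\tilde g(U)\geq\rho_{k+1}\left(\Phi^\circ+G(U/\rho_{k+1})\right)-\rho_k\left(\Phi^\circ+G(Y_k)\right)\geq-5.
\]
At $U^0$ we have $Z=Y_k$. By \eqref{eq:regular} and $\norm{\rho_kY_k}_2\leq\rho_k+2$,
\[
\tilde g(U^0)\leq\frac{3a}{\rho_k}+3+\fprod{X_k,\rho_kY_k}-\rho_k\norm{X_k}_*\leq4+20q.
\]
Finally, with $M:=M_{\rho_k+2}(\rho_kY_k)\succ0$,
\[
M_c(U^0)=M+\frac a{\rho_k}(M-2I)\succeq M-\frac1{4q}I.
\]
Lemma~\ref{lem:barrier}(ii) gives $\psi_c(U^0)\leq10$, so the loop is not left in line~\ref{step:exit}. Since $10+(4+20q)+5\leq\Lambda$, condition \eqref{eq:admissible} holds.

\subsection*{Step 4: Conclusion}
Whether $k$ is regular is decided before the $k$-th subproblem is solved. By Step~3, Theorem~\ref{thm:inner} and Markov's inequality, the event that $k<K$ is regular and $\zeta_k>1/K$ has probability at most $p/K$. With probability at least $1-p$, none of these $K$ events occurs. Then, by induction on $k$, either some computed iterate has $\Phi(X_i)\leq\Phi^\circ$, or $K$ is regular. In the second case \eqref{eq:five} gives $\Phi(X_K)-\Phi^\circ\leq5/\rho_K\leq\epsilon$.
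\end{proof}

\section{Bisection Algorithm for the Constrained Problem}
\label{sec:spcp}
In this section we pass from the Lagrangian to $(P)$ by a standard search over $\theta$, arranged so that the output is exactly feasible. For a pair $W=(X,S)$ with residual $N:=X+S-D$, define
\[
\delta':=\delta+\frac\epsilon{3\sqrt m},\qquad v(W):=\frac12\left(\norm{N}_F^2-\delta'^2\right).
\]
For $d\geq0$, let $\mathcal R_d(W):=W$ if $\norm{N}_F\leq d$, and $\mathcal R_d(W):=(X-(1-d/\norm{N}_F)N,\ S)$ otherwise. The residual of $\mathcal R_d(W)$ has norm $\min\{d,\norm{N}_F\}$. Since $\norm{N}_*\leq\sqrt m\norm{N}_F$,
\begin{align}
\label{eq:repair}
F(\mathcal R_d(W))\leq F(W)+\sqrt m\,\max\{\norm{N}_F-d,\ 0\}.
\end{align}
Let $J:=\lceil\log_2(3\sqrt m\,\delta'/\epsilon)\rceil\geq0$. Let $W(\theta)$ be the output of \textbf{Algorithm~\ref{alg:outer}}, scaled as in Remark~\ref{rem:scale}, for accuracy $\epsilon/3$ and failure probability $p/(J+1)$.

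\begin{algorithm}[h!]
\caption{BISECTION($D,\delta,\epsilon,p,R$)}\label{alg:spcp}
{\small
\begin{algorithmic}[1]
\STATE \textbf{if} $\norm{D}_F\leq\delta'$ \textbf{then return} $\mathcal R_\delta(0,0)$
\STATE $\theta_-\gets0$, $W_-\gets(0,0)$, $\theta_+\gets\sqrt m/\delta'$, $W_+\gets\mathcal R_{\delta'}(W(\theta_+))$
\FOR{$j=1,\ldots,J$}
\STATE $\theta\gets(\theta_-+\theta_+)/2$, $W\gets W(\theta)$
\STATE \textbf{if} $v(W)>0$ \textbf{then} $(\theta_-,W_-)\gets(\theta,W)$ \textbf{else} $(\theta_+,W_+)\gets(\theta,W)$
\ENDFOR
\STATE Choose $\beta\in[0,1]$ with $(1-\beta)v(W_-)+\beta v(W_+)=0$
\RETURN $\mathcal R_\delta((1-\beta)W_-+\beta W_+)$
\end{algorithmic}}
\end{algorithm}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
The loop maintains $v(W_-)>0\geq v(W_+)$, so $\beta$ exists. The output is feasible because $\mathcal R_\delta$ is applied last. There are at most $J+1$ calls to \textbf{Algorithm~\ref{alg:outer}}, all with $0<\theta\leq\sqrt m/\delta'$. For such $\theta$,
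\[
R\sqrt{\frac{3\theta}{m\epsilon}}\leq\frac{3R}{\sqrt{\epsilon(\epsilon+\sqrt m\,\delta)}},
\]
so Theorem~\ref{thm:outer} gives the stated complexity. Now suppose that $R\geq\norm{X^*}_*$.

\subsection*{Case 1: $\norm{D}_F\leq\delta'$}
By \eqref{eq:repair}, the output has objective value at most $\epsilon/3$.

\subsection*{Case 2: $\norm{D}_F>\delta'$}
Apply Theorem~\ref{thm:outer} with $X^\circ=X^*$, and note that $\Phi(X^*)\leq F^*+\theta\delta'^2/2$. With probability at least $1-p$, every call returns a pair with
\begin{align}
\label{eq:good}
F(W)+\theta v(W)\leq F^*+\epsilon/3.
\end{align}
Assume that this happens. The initial $(\theta_-,W_-)$ satisfies \eqref{eq:good} because $F^*\geq0$. If $\theta=\sqrt m/\delta'$ and $\norm{N}_F>\delta'$, then $\theta v(W)\geq\sqrt m(\norm{N}_F-\delta')$, so by \eqref{eq:repair} the map $\mathcal R_{\delta'}$ does not increase the left side of \eqref{eq:good}. Hence both $(\theta_-,W_-)$ and $(\theta_+,W_+)$ satisfy \eqref{eq:good} throughout. At the end, $\delta'^2(\theta_+-\theta_-)=2^{-J}\sqrt m\,\delta'\leq\epsilon/3$. By convexity, $\bar W:=(1-\beta)W_-+\beta W_+$ satisfies $v(\bar W)\leq0$ and
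\begin{align*}
F(\bar W)&\leq F^*+\frac\epsilon3-(1-\beta)\theta_-v(W_-)-\beta\theta_+v(W_+)\\
&=F^*+\frac\epsilon3-\beta(\theta_+-\theta_-)v(W_+)\ \leq\ F^*+\frac{2\epsilon}3,
\end{align*}
where we used $v\geq-\delta'^2/2$. By \eqref{eq:repair}, applying $\mathcal R_\delta$ adds at most $\sqrt m(\delta'-\delta)=\epsilon/3$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds for the model of~\cite{AI}, in which only the entries in a set $\Omega$ are observed. It suffices to add the condition $Y_{ij}=0$ for $(i,j)\notin\Omega$ to the domain of $G$, and to set all residuals to zero outside $\Omega$. The proofs are unchanged.
\end{remark}

\begin{remark}
A polynomial saving remains under fast matrix multiplication. Suppose that products, inverses and SVDs of order $k$ are charged $\tO(k^\omega)$, with $2<\omega\leq3$. Process the $T$ sketches of a step as one block. Then a pass, as implemented in Appendix~\ref{app:cost}, costs $\tO(m^{\omega-1}n+mnT^{\omega-1}+\sum_{2^j<T}2^{-j}T\,mn\,4^{j(\omega-2)})=\tO(m^{(\omega+1)/2}n)$. This exceeds the cost of one SVD when $\omega<3$. It is still smaller, by the factor $m^{(\omega-2)/2}$, than the cost of the $\sqrt m$ SVDs that one iteration replaces when $X^*$ has bounded rank.
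\end{remark}

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, \emph{First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems}, arXiv:2010.02282.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:cost}}
\label{app:cost}
We use the deterministic Frequent Directions algorithm.

\begin{lemma}~\cite[Theorems 1.1 and 1.5]{FD}
\label{lem:fd}
Given $C\in\reals^{m\times n}$ and an integer $1\leq k<m/2$, one can compute in $\cO(mnk)$ operations a matrix $A\in\reals^{2k\times m}$ such that $0\leq\norm{C^Tu}_2^2-\norm{Au}_2^2\leq\norm{C}_F^2/k$ for all unit vectors $u\in\reals^m$.
\end{lemma}

Let the columns of $Q$ be an orthonormal basis of the row space of $A$. Applying the lemma to vectors $u$ with $Au=0$ gives
\begin{align}
\label{eq:fd}
\norm{C-QQ^TC}_2\leq\norm{C}_F/\sqrt k.
\end{align}
If $k\geq m/2$, we take $Q=I_m$. In both cases $Q$ has at most $2k$ columns, satisfies \eqref{eq:fd} and costs $\cO(mnk)$ operations. We turn to Lemma~\ref{lem:cost}.

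\begin{proof}
\subsection*{Step 1: Tracking $y_t$ by low-rank updates}
Let $\tilde y_0:=y_0=\bar x$. For $t\geq1$, let $2^j$ be the largest power of two dividing $t$, and let $t':=t-2^j$. Compute $Q$ for $C:=y_t-y_{t'}$ and $k:=4^j$, and set
\[
\tilde y_t:=\tilde y_{t'}+QV^T,\qquad V:=C^TQ.
\]
By \eqref{eq:slow}, $\norm{C}_F\leq2^j/(26q)$. Hence \eqref{eq:fd} gives $\norm{y_t-\tilde y_t}_2\leq\norm{y_{t'}-\tilde y_{t'}}_2+\frac1{26q}$. The map $t\mapsto t'$ deletes one nonzero binary digit. Since $T^2\leq72Lm\leq2^{24}q^3m\leq2^{2q}$, an index $t<T$ has at most $q$ such digits. Therefore
\begin{align}
\label{eq:track}
\norm{y_t-\tilde y_t}_2\leq1/8\quad\mbox{for all }t<T.
\end{align}

Along with $\tilde y_t$ we store $(c^2I_m-\tilde y_t\tilde y_t^T)^{-1}$. For $t=0$ it is computed directly. For $t\geq1$, the difference
\[
\tilde y_t\tilde y_t^T-\tilde y_{t'}\tilde y_{t'}^T=Q(\tilde y_tV)^T+(\tilde y_{t'}V)Q^T
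\]
is a product of factors with $\cO(\min\{4^j,m\})$ columns. The Woodbury formula thus gives the new inverse in $\cO(mn4^j)$ operations. If a matrix to be inverted is singular, we set $\tilde H_s:=0$ for the rest of the pass. By \eqref{eq:track}, this does not occur up to step $t$ if $M_c(y_s)\succeq\frac12I$ for all $s\leq t$. At most $T/2^j$ indices have a given value of $j$, so the total cost is
\[
\cO\Big(m^2n+mn\sum_{2^j<T}\frac T{2^j}\,4^j\Big)=\cO(mnT^2).
\]

\subsection*{Step 2: Evaluating the sketches}
Let $M:=M_c(y_t)$ and $\tilde M:=M_c(\tilde y_t)$. The system $\tilde M(u_1;u_2)=(b_1;b_2)$ is solved in $\cO(mn)$ operations by
\[
u_1=(c^2I_m-\tilde y_t\tilde y_t^T)^{-1}(cb_1+\tilde y_tb_2),\qquad u_2=(b_2+\tilde y_t^Tu_1)/c.
\]
In the definition of $\gamma(y_t,w)$ we replace $M^{-1}$ by $P:=\sum_{i=0}^{\ell-1}N^i\tilde M^{-1}$, where $N:=I-\tilde M^{-1}M$ and $\ell\geq1$. We do the same for $\bar x=y_0$. This defines $\tilde H_t$. The product $P^rw$ costs $\cO(mnr\ell)$ operations.

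Suppose that $M\succeq\frac12I$. By \eqref{eq:track}, $\tilde M\succeq\frac38I$ and $\norm{N}_2\leq\frac13$. Since $P=(I-N^\ell)M^{-1}$, we get $\norm{P-M^{-1}}_2\leq2\cdot3^{-\ell}$, $\norm{P}_2\leq3$ and $\norm{P^r-M^{-r}}_2\leq r3^{r-\ell}$. By \eqref{eq:rankone}, the error in one sketch has Frobenius norm at most $3r\,3^{2r-\ell}\norm{w}_2^2$. Under the hypothesis of the lemma, therefore,
\[
\E_t\norm{\tilde H_t-H_t}_F\leq6r(m+n)3^{2r-\ell}.
\]
This is at most $\nu/(2\varrho)$ for a suitable $\ell=\cO(q+\log\frac1\nu)$. The $2T^2$ sketches of a pass then cost $\cO(mnT^2r\ell)=\cO(m^2n\,q^4(q+\log\frac1\nu))$ operations.

\subsection*{Step 3: The remaining work}
Line~\ref{step:prox} projects an explicitly known matrix $V$ onto the intersection of $\mathcal C$ with a ball centered at $U^0\in\mathcal C$. Let $z(s)$ be the entrywise projection of $U^0+s(V-U^0)$ onto $\mathcal C$. By the KKT conditions, the solution is $z(s)$ for the largest $s\in(0,1]$ with $\norm{z(s)-U^0}_F\leq\varrho$. We have $\norm{z(s)-U^0}_F^2=\sum_{i,j}\min\{s|V_{ij}-U^0_{ij}|,\ d_{ij}\}^2$, where $d_{ij}$ is the distance from $U^0_{ij}$ to the end of its interval in the direction of $V_{ij}$. As in~\cite[Lemma 3.1]{AGI}, sorting the breakpoints gives $s$ in $\cO(mn\log(2mn))$ operations. Finally, $\grad\psi_c(\bar x)$, $\phi(\bar x)$ and $\phi(x_T)$ take two SVDs. Over a pass, all of this is dominated by the cost in Step~2.
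\end{proof}

\section{Proof of Theorem~\ref{thm:inner}}
\label{app:inner}
\begin{proof}
The value $\phi(\bar x)$ never increases, which is the first claim. Let $U^0$ be admissible and write $\psi:=\psi_c$. The closed function $\phi$ is $\frac1m$-strongly convex. Let $U^*$ be its minimizer and $\Delta(U):=\phi(U)-\phi(U^*)$, so that $\norm{U-U^*}_F^2\leq2m\Delta(U)$. From \eqref{eq:admissible} and $\psi\geq0$ we obtain $\Delta(U^0)\leq\Lambda$, and hence $\norm{U^*-U^0}_F\leq\varrho$. We also obtain
\begin{align}
\label{eq:level}
\psi(U)=\phi(U)-g(U)\leq\Lambda+\phi(U)-\phi(U^0)\leq\Lambda+\Delta(U)\quad\mbox{whenever }\phi(U)<\infty.
\end{align}
In particular, $\psi(U^*)\leq\Lambda$, and in every pass $\psi(\bar x)\leq\Lambda$ and $\Delta(\bar x)\leq\Lambda$.

Consider one pass, and condition on its starting point $\bar x$. Define
\[
d:=\Delta(\bar x)+\nu,\qquad E_t:=\Delta(x_t)+\frac{1+4\alpha}{8m}\norm{z_t-U^*}_F^2,\qquad\tau:=\min\{t\leq T:\ E_t>31\Lambda\},
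\]
with $\tau:=\infty$ if there is no such $t$. Since $\alpha\leq\frac14$, we have $E_0\leq\frac32\Delta(\bar x)$.

\subsection*{Step 1: One step before time $\tau$}
Let $t<\min\{\tau,T\}$. For $s\leq t$, \eqref{eq:level} gives $\psi(x_s)\leq32\Lambda$. By \eqref{eq:slow} and Lemma~\ref{lem:barrier}(ii), $\psi(y_s)\leq64\Lambda$ and $\psi(x_{s+1})\leq64\Lambda$. Thus the error bound of Lemma~\ref{lem:cost} applies, and Lemma~\ref{lem:barrier}(iii) holds with the constant $L$ for any two of $\bar x$, $y_t$ and $x_{t+1}$. In particular, $e:=H_t-\grad\psi(y_t)$ satisfies
\begin{align}
\label{eq:variance}
\E_te=0,\qquad\E_t\norm{e}_F^2\leq\frac LT\,B(\bar x,y_t).
\end{align}
Let $\hat\phi(z):=\psi(y_t)+\fprod{\grad\psi(y_t),z-y_t}+g(z)$. This function is convex, $\hat\phi\leq\phi$, and $\hat\phi(\bar x)=\phi(\bar x)-B(\bar x,y_t)$. Since $x_{t+1}-y_t=\alpha(z_{t+1}-z_t)$ and $L\alpha^2=\frac1{8m}$,
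\begin{align}
\phi(x_{t+1})&\leq\hat\phi(x_{t+1})+\frac1{16m}\norm{z_{t+1}-z_t}_F^2\nonumber\\
&\leq(1-2\alpha)\phi(x_t)+\alpha\phi(\bar x)-\alpha B(\bar x,y_t)+\alpha\hat\phi(z_{t+1})+\frac1{16m}\norm{z_{t+1}-z_t}_F^2.\label{eq:descent}
\end{align}
The objective in line~\ref{step:prox}, multiplied by $\alpha$, is $\frac{1+4\alpha}{4m}$-strongly convex, and $U^*$ is feasible for it. Hence
\begin{align}
\alpha\hat\phi(z_{t+1})+\frac{1+4\alpha}{8m}\norm{z_{t+1}-U^*}_F^2\leq\ &\alpha\phi(U^*)+\frac1{8m}\left(\norm{z_t-U^*}_F^2-\norm{z_{t+1}-z_t}_F^2\right)\nonumber\\
&+\alpha\fprod{e,U^*-z_{t+1}}+2\alpha\varrho\norm{\tilde H_t-H_t}_F.\label{eq:threepoint}
\end{align}
Young's inequality gives
\[
\alpha\fprod{e,U^*-z_{t+1}}\leq\alpha\fprod{e,U^*-z_t}+\frac1{16m}\norm{z_{t+1}-z_t}_F^2+\frac1{2L}\norm{e}_F^2.
\]
Add \eqref{eq:descent} and \eqref{eq:threepoint}, insert this bound and apply $\E_t$. The terms in $\norm{z_{t+1}-z_t}_F^2$ cancel. By \eqref{eq:variance} and $\frac1{2T}\leq\alpha$, the terms in $e$ are absorbed by $-\alpha B(\bar x,y_t)$. Using $1\leq(1-2\alpha)(1+4\alpha)$ and Lemma~\ref{lem:cost}, we conclude that
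\begin{align}
\label{eq:recursion}
\E_tE_{t+1}\leq(1-2\alpha)E_t+\alpha d\quad\mbox{on the event }\{t<\min\{\tau,T\}\}.
\end{align}

\subsection*{Step 2: One pass}
By \eqref{eq:recursion}, $\E\,E_{\min\{\tau,T\}}\leq\frac32d+\alpha Td\leq4d$. Markov's inequality gives $\Pr(\tau<T)\leq4d/(31\Lambda)$. Next, let $u_t:=\E[E_t;\ \tau\geq t]$ be the expectation of $E_t$ restricted to the event $\{\tau\geq t\}$. Since $E_t\geq0$, \eqref{eq:recursion} implies $u_{t+1}\leq(1-2\alpha)u_t+\alpha d$, and so
\[
u_T\leq\tfrac32\exp(-4)\,d+\tfrac12d\leq0.53\,d.
\]
The new value of $\Delta(\bar x)$ is at most $E_T$ if $\tau\geq T$, and at most $\Lambda$ in any case. Its expectation is therefore at most $(0.53+\frac4{31})d\leq\frac23(\Delta(\bar x)+\nu)$. After $i$ passes, $\E\Delta(\bar x)\leq(2/3)^i\Lambda+2\nu$. Thus the output $U$ satisfies $\E\Delta(U)\leq3\nu$.

\subsection*{Step 3: From $\Delta$ to the gap}
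Since $-\grad\psi(U^*)\in\partial g(U^*)$, for all $V$ we have
\[
g(V)\geq g(U^*)-\fprod{\grad\psi(U^*),V-U^*}+\frac1{2m}\norm{V-U^*}_F^2.
\]
Inserting this in \eqref{eq:gap} and maximizing over $V$ gives
\[
{\rm gap}(U)\leq\Delta(U)+B(U^*,U)+\frac m2\norm{\grad\psi(U)-\grad\psi(U^*)}_F^2.
\]
Both $\psi(U)$ and $\psi(U^*)$ are at most $\Lambda$. By Lemma~\ref{lem:barrier}(iii) and Jensen's inequality,
\[
\norm{\grad\psi(U)-\grad\psi(U^*)}_F^2\leq LB(U^*,U),\qquad B(U^*,U)\leq\frac L2\norm{U-U^*}_F^2\leq Lm\Delta(U).
\]
Hence ${\rm gap}(U)\leq(1+Lm+\frac12L^2m^2)\Delta(U)\leq(Lm)^2\Delta(U)$. Taking expectations completes the proof.
\end{proof}
\end{document}
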